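# Sharp Thresholds for Tangential Conditions in the Calculus of Normals to Set Images

Claude

*Autonomous unpublished manuscript*

**Abstract** Mordukhovich, Nam, and Wang computed normals to set images under mappings that are metrically regular onto the image, assuming that the kernel of the derivative is suitably tangent to the set. We determine how far such tangential conditions can be relaxed.

Let $\Omega$ be locally closed, let $f$ have a nonzero strict derivative with closed range, and let $f\colon\Omega\to f(\Omega)$ be metrically regular around the reference point with condition number $\kappa$. We prove that the limiting tangential distance is either zero, in which case $\Omega$ is locally an inverse image, or at least $1/(1+\kappa)$. For Hilbert domains the bound improves to $2\sin(\frac12\arcsin\frac1\kappa)$. For every $\kappa>1$ these bounds are attained, in $c_0$ and $\ell_2$ respectively, by sets for which both equality formulas for limiting normals fail.

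We also show that the published rules for Fréchet and Hölder normals to inverse images, which assume regularity only at the point, fail for a Lipschitz mapping with any prescribed noninjective derivative having closed infinite-dimensional range. The rules hold if the Lipschitz modulus of the nonlinear part is below the essential surjection modulus of the derivative. This threshold is exact in Hilbert spaces.

**Keywords** Variational analysis · Metric regularity · Tangential distance · Normal cones · Set images · Lyusternik theorem

**Mathematics Subject Classification** Primary 49J52 · 49J53; Secondary 46B20 · 58C20

## 1 Introduction

This paper concerns the range of validity of equality formulas for normals to direct and inverse images of sets. The classical formulas come from the Lyusternik–Graves theorem and require a surjective derivative; see [9, 14]. For inverse images, Mordukhovich and Wang [16] replaced surjectivity by metric regularity of $f\colon X\to f(X)$. Mordukhovich, Nam, and Wang [15] then treated direct images of arbitrary sets $\Omega$ under metric regularity of $f\colon\Omega\to f(\Omega)$.

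The equalities for limiting normals in [15] need two further hypotheses. The range of the derivative must be closed and weak\* extensible, and the *tangential distance* between $\Omega$ and the kernel of the derivative must tend to zero. The first hypothesis has been studied in [13, 17]. The second is verified in [15] for inverse images and otherwise left for further study. We know of no later work on it. The image calculus of [1, 2] is finite-dimensional and rests on inner calmness and related properties.

Our main result is a *lower bound* for the tangential distance. For locally closed sets and derivatives with closed range, metric regularity onto the image prevents the limit of this distance from being small and positive. Moreover, the limit can vanish only when $\Omega$ locally coincides with $f^{-1}(f(\Omega))$. Thus the tangential hypothesis can be relaxed to an explicit strict inequality, but in either form it admits no locally closed sets other than inverse images. Examples in $c_0$ and $\ell_2$ show that the inequality cannot be relaxed further, either for Banach spaces or for Hilbert spaces.

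We then consider the opposite passage, from inverse images to tangency of the kernel. It is asserted in [15] under Fréchet differentiability and metric regularity merely *at* the reference point. We show that Proposition 4.3 of [15], and the inverse image rules drawn from it in Corollaries 4.4 and 6.2, are not valid as stated. We restore them under a quantitative assumption that is exact in Hilbert spaces. This result contains the forms of Lyusternik's tangent formula that follow from the theorems of Graves [7] and Halkin [8], and it allows the derivative to have an uncomplemented range.

Section 2 collects the definitions and the results of [15] that we use. Section 3 proves the lower bounds and identifies the sets with vanishing tangential distance. Section 4 applies these facts to limiting normals and constructs the extremal examples. Section 5 deals with Fréchet and Hölder normals to inverse images.

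All spaces are real Banach spaces, and $\mathbb B_X$ is the closed unit ball of $X$. For $f\colon X\to Y$ Fréchet differentiable at $\bar x$, we write throughout
$$\bar y:=f(\bar x),\qquad A:=\nabla f(\bar x),\qquad L:=\ker A,\qquad R:=AX .$$

## 2 Basic Constructions and Known Calculus Rules

We follow the terminology of [14, 15]. For $x\in\Omega\subset X$ and $\varepsilon\ge0$, the set of *$\varepsilon$-normals* is
$$\widehat N_\varepsilon(x;\Omega):=\Big\{x^*\in X^*\ \Big|\ \limsup_{v\xrightarrow{\Omega}x}\frac{\langle x^*,v-x\rangle}{\|v-x\|}\le\varepsilon\Big\},$$
and $\widehat N:=\widehat N_0$ is the *Fréchet normal cone*. The *limiting normal cone* $N(\bar x;\Omega)$ consists of the weak\* limits of sequences $x_k^*\in\widehat N_{\varepsilon_k}(x_k;\Omega)$ with $x_k\xrightarrow{\Omega}\bar x$ and $\varepsilon_k\downarrow0$. The *contingent cone* $T(\bar x;\Omega)$ consists of those $v$ with $\liminf_{t\downarrow0}\operatorname{dist}(\bar x+tv;\Omega)/t=0$.

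For $s\in(0,1]$, the *Hölder normal cone* $\widehat N^s(\bar x;\Omega)$ consists of those $x^*$ for which $\langle x^*,x-\bar x\rangle\le\sigma\|x-\bar x\|^{1+s}$ with some $\sigma\ge0$ and all $x\in\Omega$ near $\bar x$. The mapping $f$ is *Hölder $s$-differentiable* at $\bar x$ if $f(x)-\bar y-A(x-\bar x)=O(\|x-\bar x\|^{1+s})$.

The mapping $f\colon\Omega\to f(\Omega)$ is *metrically regular around* $\bar x$ if, for some $\mu>0$,
$$\operatorname{dist}\big(x;\Omega\cap f^{-1}(y)\big)\le\mu\|f(x)-y\|\quad\text{for all }x\in\Omega\text{ near }\bar x,\ \ y\in f(\Omega)\text{ near }\bar y. \tag{2.1}$$
We denote the infimum of such $\mu$ by $\bar\mu$ and define the *condition number*
$$\kappa:=\max\{1,\bar\mu\|A\|\}.$$
As in [15], metric regularity *at* $\bar x$ means that (2.1) is required only for $x=\bar x$. Properties of this type are now called semiregularity [4].

Let $r(\eta)$ be the Lipschitz constant of $f-A$ on $\bar x+\eta\mathbb B_X$, and put
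$$\ell:=\lim_{\eta\downarrow0}r(\eta)\in[0,\infty].$$
Strict differentiability at $\bar x$ means that $\ell=0$. If $A\ne0$ and $R$ is closed, the number
$$\gamma:=\inf_{x\notin L}\frac{\|Ax\|}{\operatorname{dist}(x;L)}$$
is positive and finite.

The *tangential distance* of [15, Definition 4.6] is
$$\operatorname{tand}_{\Omega,L}(\bar x;\eta):=\sup_{\substack{u\in L,\ \|u\|=1\\ p\in\Omega,\ \|p-\bar x\|\le\eta}}\ \liminf_{v\xrightarrow{\Omega}p,\ v\ne p}\Big\|u-\frac{v-p}{\|v-p\|}\Big\|.$$
It is zero if $L=\{0\}$, and the lower limit is $\infty$ at an isolated point $p$. We study
$$\tau:=\lim_{\eta\downarrow0}\operatorname{tand}_{\Omega,L}(\bar x;\eta).$$
Since $\big\|u-h/\|h\|\big\|\le2\|u-h\|$ for $\|u\|=1$ and $h\ne0$, we have, whenever $0<\varepsilon<1$,
$$\liminf_{t\downarrow0}\frac{\operatorname{dist}(p+tu;\Omega)}{t}<\varepsilon\ \Longrightarrow\ \liminf_{v\xrightarrow{\Omega}p,\ v\ne p}\Big\|u-\frac{v-p}{\|v-p\|}\Big\|\le2\varepsilon. \tag{2.2}$$

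The next statement collects what we need from [15, Proposition 4.1 and Theorems 4.2, 5.2, 6.1]. None of those results depends on [15, Proposition 4.3].

**Theorem 2.1** (image rules of Mordukhovich, Nam, and Wang) *Let $f$ be Fréchet differentiable at $\bar x\in\Omega$, and let $R$ be closed.*

(i) *If $f\colon\Omega\to f(\Omega)$ is metrically regular at $\bar x$ and $L\subset T(\bar x;\Omega)$, then $\widehat N(\bar x;\Omega)=A^*\widehat N(\bar y;f(\Omega))$. The same holds for $\widehat N^s$ if $f$ is Hölder $s$-differentiable at $\bar x$.*

(ii) *Let $f$ be strictly differentiable at $\bar x$, and let $f\colon\Omega\to f(\Omega)$ be metrically regular around $\bar x$. Let $R$ be $w^*$-extensible in $Y$, that is, let every weak\* null sequence in $R^*$ have a subsequence that extends to a weak\* null sequence in $Y^*$. If $\tau=0$, then*
$$N(\bar y;f(\Omega))=(A^*)^{-1}\big(N(\bar x;\Omega)\big), \tag{2.3}$$
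$$A^*N(\bar y;f(\Omega))=N(\bar x;\Omega). \tag{2.4}$$

We use Ekeland's principle [6] in the following form. If $\varphi\ge0$ is continuous on a closed set $F$, $p_0\in F$, and $\beta>0$, then there is $p\in F$ that minimizes $\varphi+\beta\|\cdot-p\|$ on $F$ and satisfies $\varphi(p)+\beta\|p-p_0\|\le\varphi(p_0)$.

## 3 Lower Bounds for the Tangential Distance

The standing assumption of this section is the following.

**(H)** The set $\Omega$ is locally closed around $\bar x\in\Omega$, the mapping $f$ is strictly differentiable at $\bar x$, $A\ne0$, $R$ is closed, and $f\colon\Omega\to f(\Omega)$ is metrically regular around $\bar x$.

The two thresholds are
$$\theta_B(\kappa):=\frac1{1+\kappa},\qquad \theta_H(\kappa):=2\sin\Big(\frac12\arcsin\frac1\kappa\Big).$$

Given $q\in(0,1)$, we say that *the fibers follow $L$ with error $q$* if $\bar x$ has a neighborhood $U$ with the following property. For every $p\in\Omega\cap U$ and every unit vector $u\in L$, there are arbitrarily small $t>0$ and corresponding $z\in X$ such that
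$$\|z-u\|\le q,\qquad p+tz\in\Omega,\qquad f(p+tz)=f(p).$$
The first lemma transfers approximate tangency from $\Omega$ to the fibers of $f$.

**Lemma 3.1** (tangency of the kernel to the fibers) *Assume* (H).

(i) *The fibers follow $L$ with every error $q$ satisfying $(1+\kappa)\tau<q<1$.*

(ii) *If $X$ is a Hilbert space and $\tau<\theta_H(\kappa)$, then the fibers follow $L$ with some error $q<1$.*

*Proof* We may assume that $\tau<\infty$. Fix $\varepsilon\in(0,1)$ and $\mu>\bar\mu$ with $\mu\|A\|\le\kappa+\varepsilon/2$. Choose $\eta>0$ so small that
$$\operatorname{tand}_{\Omega,L}(\bar x;\eta)<\tau+\varepsilon,\qquad \mu r(2\eta)\le\varepsilon/2,\qquad(\kappa+2)r(2\eta)\le\gamma\varepsilon.$$
We also require that (2.1) hold, with a constant smaller than $\mu$, for $x$ in $\Omega\cap(\bar x+2\eta\mathbb B_X)$ and $y$ in the image of this set.

Take $p\in\Omega$ with $\|p-\bar x\|\le\eta$ and a unit vector $u\in L$. There are arbitrarily small $t>0$ and unit vectors $w$ with $p+tw\in\Omega$ and $\|w-u\|\le\tau+\varepsilon$. Put $d:=\operatorname{dist}(w;L)\le1$. Then
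$$\|f(p+tw)-f(p)\|\le t\big(\|A\|d+r(2\eta)\big).$$
Metric regularity gives $z$ with $p+tz\in\Omega$, $f(p+tz)=f(p)$, and
$$\|z-w\|\le\kappa d+\varepsilon. \tag{3.1}$$
Since $d\le\|w-u\|$, we get $\|z-u\|\le(1+\kappa)(\tau+\varepsilon)+\varepsilon$. This proves (i).

To prove (ii), note that $\|z\|\le\kappa+2$. For small $t$, the equality $f(p+tz)=f(p)$ yields $\|Az\|\le r(2\eta)\|z\|$, so $\operatorname{dist}(z;L)\le\varepsilon$.

Fix $\alpha\in(0,\arcsin(1/\kappa))$ with $\tau<2\sin(\alpha/2)$. If $\varepsilon$ is small, the angle between $u$ and $w$ is at most $\alpha$. Hence $\langle w,u\rangle\ge\cos\alpha$ and $d\le\sin\alpha$. Let $P$ be the orthogonal projection onto $L$. By (3.1),
$$\|Pz-Pw\|^2=\|Pz-w\|^2-d^2\le(\kappa d+2\varepsilon)^2-d^2\le(\kappa^2-1)\sin^2\alpha+4\varepsilon(\kappa+1).$$
Therefore
$$\langle z,u\rangle\ge\langle w,u\rangle-\|Pz-Pw\|\ge c:=\cos\alpha-\sqrt{(\kappa^2-1)\sin^2\alpha+4\varepsilon(\kappa+1)}.$$
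Because $\kappa\sin\alpha<1$, we can fix $\varepsilon$ so that $c>0$. For $\lambda:=c/(\kappa+2)^2$ we obtain
$$\|\lambda z-u\|^2\le1-\frac{c^2}{(\kappa+2)^2}<1 .$$
Replacing $(t,z)$ by $(t/\lambda,\lambda z)$ completes the proof. □

The next lemma extends (2.1) from points of $\Omega$ to all nearby points of $X$.

**Lemma 3.2** (regularity estimate off the set) *Assume* (H), *and let the fibers follow $L$ with error $q<1$. Then for every $\mu>\frac{1+q}{(1-q)\gamma}$ we have*
$$\operatorname{dist}\big(x;\Omega\cap f^{-1}(y)\big)\le\mu\|f(x)-y\|\quad\text{for all }x\in X\text{ near }\bar x,\ \ y\in f(\Omega)\text{ near }\bar y. \tag{3.2}$$

*Proof* Choose $\beta,\eta>0$ such that $q':=q+2\beta<1$ and
$$\gamma\,\frac{1-q'}{1+q'}-r(\eta)\ge\frac1\mu .$$
We may suppose that the ball $D:=\bar x+\eta\mathbb B_X$ lies in the neighborhood $U$ of the definition above and that $\Omega\cap D$ is closed.

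Let $\|x-\bar x\|\le\eta/4$. If $y\in f(\Omega)$ is close enough to $\bar y$, then by (2.1) the closed set $F:=\Omega\cap D\cap f^{-1}(y)$ contains a point $p_0$ with $\|p_0-\bar x\|\le\eta/4$. Ekeland's principle gives $p\in F$ with $\|x-p\|\le\eta/2$ and
$$\|x-p\|\le\|x-p'\|+\beta\|p'-p\|\quad\text{for all }p'\in F. \tag{3.3}$$
In particular, $p$ is interior to $D$. If $p=x$, there is nothing to prove. Otherwise put $e:=(x-p)/\|x-p\|$. We claim that
$$\operatorname{dist}(e;L)\ge\frac{1-q'}{1+q'}. \tag{3.4}$$

Take $h\in L\setminus\{0\}$. Applying the assumption to $h/\|h\|$ and rescaling, we find $z$ and $0<t\le\|x-p\|$ with $\|z-h\|\le q\|h\|$ and $p+tz\in F$. Now
$$x-p-tz=(\|x-p\|-t)e+t(e-z).$$
Using (3.3) with $p'=p+tz$, together with $\|z\|\le2\|h\|$, we get
$$1\le\|e-z\|+\beta\|z\|\le\|e-h\|+q'\|h\|\le\|e-h\|+q'(1+\|e-h\|).$$
Thus $\|e-h\|\ge(1-q')/(1+q')$. This also holds for $h=0$, which proves (3.4). Finally,
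$$\|f(x)-y\|\ge\|A(x-p)\|-r(\eta)\|x-p\|\ge\|x-p\|/\mu,$$
and (3.2) follows. □

We can now prove the main result.

**Theorem 3.3** (gap and rigidity for the tangential distance) *Assume* (H). *Let $\theta:=\theta_H(\kappa)$ if $X$ is a Hilbert space, and $\theta:=\theta_B(\kappa)$ otherwise. The following are equivalent:*

(a) $\tau<\theta$;

(b) $\tau=0$;

(c) *estimate* (3.2) *holds for some $\mu>0$;*

(d) *estimate* (3.2) *holds for every $\mu>1/\gamma$.*

*Under these conditions $\Omega$ coincides with $f^{-1}(f(\Omega))$ near $\bar x$. In particular, $\tau\ge\theta$ whenever $\Omega$ is not locally an inverse image under $f$.*

*Proof* Lemmas 3.1 and 3.2 show that (a) implies (c).

Assume (c) and let $\eta$ be small. For $p\in\Omega$ with $\|p-\bar x\|\le\eta$, a unit vector $u\in L$, and $0<t<\eta$, we have
$$\operatorname{dist}(p+tu;\Omega)\le\mu\|f(p+tu)-f(p)\|\le\mu r(2\eta)t.$$
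Since $r(2\eta)\to0$ as $\eta\downarrow0$, implication (2.2) gives (b).

Under (b), Lemma 3.1(i) applies to every $q\in(0,1)$, and Lemma 3.2 gives (d). The implications (d)$\Rightarrow$(c) and (b)$\Rightarrow$(a) are trivial.

Finally, let $x$ be near $\bar x$ with $f(x)\in f(\Omega)$. Taking $y=f(x)$ in (3.2) gives $\operatorname{dist}(x;\Omega)=0$, so $x\in\Omega$ by local closedness. □

When $\Omega$ is a subspace and $f$ is a quotient map, the bound $\theta_B$ is a form of the classical inequality between the two minimum gaps of a pair of subspaces [11, Section IV.4.1]. Theorem 3.3 may be viewed as its nonlinear counterpart.

If $R$ is complemented, for instance if $Y$ is a Hilbert space, then sets with $\tau=0$ already belong to the Lyusternik–Graves setting.

**Corollary 3.4** (reduction to a surjective derivative) *Assume* (H) *and $\tau<\theta$, and let $P$ be a bounded projection of $Y$ onto $R$. Then for all sufficiently small neighborhoods $U$ of $\bar x$,*
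$$\Omega\cap U=U\cap(Pf)^{-1}\big(Pf(\Omega\cap U)\big),$$
*and $Pf\colon X\to R$ has a surjective strict derivative at $\bar x$.*

*Proof* Only the inclusion "$\supset$" needs proof. Let $x\in U$ and $y\in f(\Omega\cap U)$ satisfy $Pf(x)=Py$, and suppose that $f(x)\ne y$. By (3.2) there is $p$ with $f(p)=y$ and $\|x-p\|\le2\mu\|f(x)-y\|$. Given $\eta>0$, both $x$ and $p$ lie in $\bar x+\eta\mathbb B_X$ if $U$ is small. Hence
$$\|f(x)-y\|=\big\|(I-P)\big(f(x)-f(p)-A(x-p)\big)\big\|\le2\mu\|I-P\|\,r(\eta)\,\|f(x)-y\|,$$
which is impossible for small $\eta$. Thus $f(x)=y$, and $x\in\Omega$ by Theorem 3.3. □

**Remark 3.5** (the closedness assumptions) Neither closedness assumption in (H) can be dropped. For $\Omega=\mathbb R\times\mathbb Q$ and $f(t,z)=t$ we have $\kappa=1$ and $\tau=0$, although $\Omega$ is not locally an inverse image.

For the range condition, let $K$ be a compact injective operator on $\ell_2$, and let $e_k$ be the standard basis vectors. Take a 1-Lipschitz curve $\psi\colon\mathbb R\to\ell_2$ with $\psi(0)=0$ and $\psi'(t)=e_k$ for $1/(k+1)<|t|<1/k$. Given $\delta>0$, put $f(t,z):=K(z-\delta\psi(t))$ on the Hilbert space $\mathbb R\times\ell_2$, and let $\Omega$ be the graph of $\delta\psi$. Since $Ke_k\to0$, the mapping $f$ has strict derivative $(t,z)\mapsto Kz$ at the origin. Also $f(\Omega)=\{0\}$, so $\kappa=1$. However, $\tau=2\sin(\frac12\arctan\delta)$ is positive and can be arbitrarily small.

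## 4 Limiting Normals to Direct Images

Theorem 3.3 relaxes the tangential hypothesis of Theorem 2.1(ii). It also limits the scope of (2.4), whatever method is used to derive that formula.

**Corollary 4.1** (scope of the equalities for limiting normals) *Assume* (H).

(i) *If $R$ is $w^*$-extensible in $Y$ and $\tau<\theta_B(\kappa)$, then* (2.3) *and* (2.4) *hold. If $X$ is a Hilbert space, $\theta_B$ can be replaced by $\theta_H$.*

(ii) *If $X$ is Asplund, $\dim L<\infty$, and* (2.4) *holds, then $\tau=0$ and $\Omega$ coincides with $f^{-1}(f(\Omega))$ near $\bar x$.*

*Proof* Assertion (i) follows from Theorems 3.3 and 2.1(ii).

In (ii), equality (2.4) gives $N(\bar x;\Omega)\subset L^\perp$. For locally closed sets in Asplund spaces, the Clarke normal cone is the weak\* closed convex hull of the limiting one [14, Theorem 3.57]. Hence $L$ lies in the Clarke tangent cone. This means that for each $u\in L$,
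$$\operatorname{dist}(p+tu;\Omega)/t\to0\quad\text{as }p\xrightarrow{\Omega}\bar x,\ t\downarrow0.$$
These quotients are 1-Lipschitz in $u$, so the convergence is uniform on the compact unit sphere of $L$. Now (2.2) gives $\tau=0$, and Theorem 3.3 applies. □

We next show that both formulas can fail as soon as $\tau$ reaches the threshold. The set is a hypersurface that is almost flat near each point other than the origin, and whose normal turns slowly from one scale to the next. Slow rotation across scales is a familiar device; compare [10].

**Theorem 4.2** (sharpness of the thresholds) *Let $\kappa>1$, and let $(X,\theta)$ be either $(c_0,\theta_B(\kappa))$ or $(\ell_2,\theta_H(\kappa))$. There are a closed set $\Omega\subset X$ and a linear functional $f\colon X\to\mathbb R$ of norm one that satisfy* (H) *at $\bar x=0$ with condition number $\kappa$ and $\tau=\theta$, while*
$$N(0;f(\Omega))=\{0\}\qquad\text{and}\qquad(A^*)^{-1}\big(N(0;\Omega)\big)=\mathbb R .$$
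*Thus both* (2.3) *and* (2.4) *fail, although $R=Y=\mathbb R$.*

*Proof* Write $X=\mathbb R\times Z$ isometrically and put $f(t,z):=t$. In the first case $Z=c_0$, the product has the maximum norm, and we set $m:=1$ and $a:=1/\kappa$. In the second case $Z=\ell_2$, the product has the Hilbert norm, and we set $m:=2$ and $a:=(\kappa^2-1)^{-1/2}$. In both cases $Z^*=\ell_m$, and
$$\|(t,z)\|=\kappa|t|\quad\text{whenever }\|z\|=|t|/a. \tag{4.1}$$

*Step 1: construction.* Choose disjoint sets $I_k\subset\mathbb N$ with $k$ elements each, and put $b_k:=k^{-1/m}\mathbf 1_{I_k}\in\ell_m$. For $k\in\mathbb N$ and $0\le\lambda\le1$, let $\phi(k+\lambda)$ be the normalization of $(1-\lambda)b_k+\lambda b_{k+1}$. Then $\phi$ is an 8-Lipschitz path in the unit sphere of $\ell_m$, and $\|\phi(s)\|_\infty\to0$ as $s\to\infty$.

Let $\rho_0$ satisfy $\ln\ln(1/\rho_0)=1$. Put $\xi(\rho):=\phi(\ln\ln(1/\rho))$ for $0<\rho\le\rho_0$, and $\xi(\rho):=\phi(1)$ for $\rho>\rho_0$. As $\rho\downarrow0$ we have $\|\xi(\rho)\|_\infty\to0$, so $\xi(\rho)\to0$ weak\*. Define
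$$g(z):=\langle\xi(\|z\|),z\rangle,\qquad g(0):=0,\qquad\Omega:=\{(ag(z),z)\mid z\in Z\}.$$
The function $g$ is continuous and onto, and $|g(z)|\le\|z\|$. Hence $\Omega$ is closed and $f(\Omega)=\mathbb R$.

Put $\varepsilon(\rho):=8/|\ln\rho|$. The local Lipschitz constant of $\xi$ at $\rho<\rho_0$ is at most $\varepsilon(\rho)/\rho$. For $0<\rho=\|z\|<\rho_0$, the identity
$$g(z')-g(z)-\langle\xi(\rho),z'-z\rangle=\langle\xi(\|z'\|)-\xi(\rho),z'\rangle$$
therefore gives
$$\limsup_{z'\to z}\frac{|g(z')-g(z)-\langle\xi(\rho),z'-z\rangle|}{\|z'-z\|}\le\varepsilon(\rho). \tag{4.2}$$

*Step 2: metric regularity.* Fix $c\in(0,1)$ and $\rho_1<\rho_0$ with $\varepsilon(\rho_1)<1-c$. For each $z$ with $\|z\|<\rho_1$ and either choice of sign, there are points $z'$ arbitrarily close to $z$ with
$$\pm\big(g(z')-g(z)\big)>c\|z'-z\|. \tag{4.3}$$
For $z\ne0$ this follows from (4.2). For $z=0$ it holds because $g$ has supremum $\rho$ and infimum $-\rho$ on the sphere of radius $\rho$.

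Let $z_0\in Z$ and $y\in\mathbb R$ be small. Apply Ekeland's principle to $|g-y/a|$, starting from $z_0$, with $\beta=c$. The resulting point $z$ satisfies
$$\|z-z_0\|\le\frac{|ag(z_0)-y|}{ac},$$
so $\|z\|<\rho_1$. If $ag(z)\ne y$, its minimality property would contradict (4.3). Thus $(y,z)\in\Omega$, and (4.1) gives (2.1) with $\mu=\kappa/c$.

Conversely, every $(y,z)\in\Omega$ has $\|z\|\ge|y|/a$, so its norm is at least $\kappa|y|$. Therefore $\bar\mu=\kappa$.

*Step 3: tangential distance.* The unit vectors of $L$ are $(0,u)$ with $\|u\|=1$. At the origin, the secant vectors $(ag(su)/s,u)=(a\langle\xi(s),u\rangle,u)$ tend to $(0,u)$ as $s\downarrow0$. So the origin contributes nothing to the tangential distance.

Consider a point $(ag(z),z)$ with $0<\rho=\|z\|<\rho_0$. For a unit vector $h\in Z$, the secant vectors
$$(\beta_s,h),\qquad\beta_s:=a\,\frac{g(z+sh)-g(z)}{s},$$
satisfy, by (4.2),
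$$\limsup_{s\downarrow0}|\beta_s|\le a\big(|\langle\xi(\rho),h\rangle|+\varepsilon(\rho)\big).$$

In the Hilbert case take $h=u$. The upper limit of the angle between $(\beta_s,u)$ and $(0,u)$ is at most $\arctan\big(a(1+\varepsilon(\rho))\big)$. Since $\arctan a=\arcsin(1/\kappa)$, we obtain $\tau\le\theta$.

In the case of $c_0$, choose an index $i$ with $|u_i|=1$. Put $h_i:=u_i$, and $h_j:=(1-\theta)u_j$ for $j\ne i$. Then
$$\|h\|=1,\qquad\|h-u\|\le\theta,\qquad|\langle\xi(\rho),h\rangle|\le1-\theta+\|\xi(\rho)\|_\infty.$$
Since $a(1-\theta)=\theta$, we get
$$\limsup_{s\downarrow0}|\beta_s|\le\theta+a\big(\|\xi(\rho)\|_\infty+\varepsilon(\rho)\big).$$
The right-hand side does not depend on $u$ and tends to $\theta<1$ as $\rho\downarrow0$. Thus, for small $\rho$ and then small $s$, the vector $(\beta_s,h)$ has norm one and lies within $\max\{\theta,|\beta_s|\}$ of $(0,u)$. Again $\tau\le\theta$.

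In both cases $f^{-1}(f(\Omega))=X$, whereas $\Omega$ has empty interior. Theorem 3.3 gives $\tau=\theta$.

*Step 4: normals.* By (4.2),
$$\pm\big(1,-a\xi(\rho)\big)\in\widehat N_{a\varepsilon(\rho)}\big((ag(z),z);\Omega\big)\quad\text{for }0<\rho=\|z\|<\rho_0.$$
Passing to the weak\* limit along a sequence $z\to0$ gives $A^*(\pm1)=\pm(1,0)\in N(0;\Omega)$. On the other hand, $N(0;f(\Omega))=N(0;\mathbb R)=\{0\}$. □

**Remark 4.3** (other domain spaces) No infinite-dimensional space admits a gap larger than the Hilbert one. Given $\kappa>1$ and $\varepsilon>0$, Dvoretzky's theorem on almost Euclidean planes provides unit vectors $u,w$ with $\operatorname{dist}(w;\mathbb Ru)\ge1/\kappa$ and $\|u-w\|\le\theta_H(\kappa)+\varepsilon$. For $\Omega=\mathbb Rw$ and the quotient map $f\colon X\to X/\mathbb Ru$, the condition number is at most $\kappa$ and $0<\tau\le\theta_H(\kappa)+\varepsilon$. Thus $c_0$ and $\ell_2$ are the two extreme cases.

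## 5 Fréchet and Hölder Normals to Inverse Images

We now assume that $f$ is Fréchet differentiable at $\bar x$, that $R$ is closed, and that $f\colon X\to f(X)$ is metrically regular only *at* $\bar x$. In this setting [15, Proposition 4.3] asserts the tangent formula
$$T\big(\bar x;f^{-1}(\bar y)\big)=L. \tag{5.1}$$
Corollaries 4.4 and 6.2 of [15] deduce from it that, for every $\Theta\subset Y$ containing $\bar y$,
$$\widehat N\big(\bar x;f^{-1}(\Theta)\big)=A^*\widehat N\big(\bar y;\Theta\cap f(X)\big), \tag{5.2}$$
$$\widehat N^s\big(\bar x;f^{-1}(\Theta)\big)=A^*\widehat N^s\big(\bar y;\Theta\cap f(X)\big), \tag{5.3}$$
the latter for Hölder $s$-differentiable $f$. The proof of (5.1) given there uses (2.1) with $y=\bar y$ and variable $x$, whereas the hypothesis provides it with $x=\bar x$ and variable $y$.

To determine when the conclusions hold, we use the *essential surjection modulus*
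$$\gamma_e:=\sup\big\{c>0\ \big|\ c\,\mathbb B_R\subset A\mathbb B_X+E\ \text{ for some finite-dimensional subspace }E\subset R\big\}.$$
Quantities of this kind come from semi-Fredholm theory [18]. If $A$ has finite rank, then $\gamma_e=\infty$. Otherwise $\gamma\le\gamma_e\le\|A\|$, where the second inequality follows from Riesz's lemma.

**Theorem 5.1** (inverse image rules under regularity at a point) *Let $f$ be continuous near $\bar x$ and Fréchet differentiable at $\bar x$. Let $R$ be closed, and let $f\colon X\to f(X)$ be metrically regular at $\bar x$. Suppose that $A$ has finite rank or that $\ell<\gamma_e$. Then* (5.1) *and* (5.2) *hold, and so does* (5.3) *if $f$ is Hölder $s$-differentiable at $\bar x$.*

*Proof* We may assume that $\bar x=0$ and $\bar y=0$. Differentiability gives "$\subset$" in (5.1). Once "$\supset$" is proved, Theorem 2.1(i) applied to $\Omega=f^{-1}(\Theta)$ gives (5.2) and (5.3).

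*Step 1: an approximate right inverse.* If $A$ has infinite rank, choose $c>\ell$ and a finite-dimensional subspace $E\subset R$ with $c\,\mathbb B_R\subset A\mathbb B_X+E$. Then choose $U=\eta\mathbb B_X$ with $q_0:=r(\eta)/c<1$. If $A$ has finite rank, put $E:=R$, $c:=1$, and $q_0:=0$, and let $U$ be a ball about the origin on which $f$ is continuous.

In both cases fix $q\in(q_0,1)$, put
$$K:=1+\|A\|/c,\qquad C:=1+K/(1-q),$$
and choose $\varepsilon>0$ with $q_0+\varepsilon(1+2C)\le q$.

For $y\in Y\setminus\{0\}$ there is $y'\in R$ with $\|y'\|<\|y\|$ and $\|y-y'\|<2\operatorname{dist}(y;R)+\varepsilon\|y\|$. To find it, take an almost nearest point of $R$ and shrink it radially if necessary. Write $y'=Ah+b$ with $b\in E$ and $\|h\|\le\|y'\|/c$, taking $h=0$ in the finite rank case. Then
$$\|h\|<\|y\|/c,\qquad\|b\|<K\|y\|,\qquad\|y-Ah-b\|<2\operatorname{dist}(y;R)+\varepsilon\|y\|.$$
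These conditions are convex in $(h,b)$ and persist under small changes of $y$. A partition of unity on $Y\setminus\{0\}$ thus gives continuous mappings $S\colon Y\to X$ and $Q\colon Y\to E$, vanishing at the origin, with
$$\|S(y)\|\le\|y\|/c,\qquad\|Q(y)\|\le K\|y\|,$$
$$\|y-AS(y)-Q(y)\|\le2\operatorname{dist}(y;R)+\varepsilon\|y\|. \tag{5.4}$$
In the finite rank case $S=0$. Hence in both cases
$$\|f(x-S(y))-f(x)+AS(y)\|\le q_0\|y\|\quad\text{if }x,\ x-S(y)\in U. \tag{5.5}$$

By regularity at the origin, every small $y\in f(X)$ equals $f(x')$ for some $x'$ with $\|x'\|\le2\mu\|y\|$. Thus $\operatorname{dist}(y;R)\le\|f(x')-Ax'\|=o(\|y\|)$. Shrinking $U$, we may assume that
$$\operatorname{dist}(f(x);R)\le\varepsilon\|f(x)\|\quad\text{for all }x\in U. \tag{5.6}$$

*Step 2: a truncated iteration.* Let $J\colon E\to X$ be linear with $AJb=b$. Fix $v\in L$ and $\sigma>0$. For $t>0$ put $\rho:=\sigma t$ and
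$$D:=\{b\in E\mid\|b\|\le K\rho/(1-q)\}.$$
Given $b\in D$, start from $x_0:=tv+Jb$ and $b_0:=b$, and define
$$y_k:=f(x_k)-b_k,\qquad x_{k+1}:=x_k-S(\tilde y_k),\qquad b_{k+1}:=b_k+Q(\tilde y_k),$$
where $\tilde y_k$ is the radial retraction of $y_k$ onto $\rho q^k\mathbb B_Y$. The sequence $x_k$ converges, and
$$\|x_k-tv\|\le M\rho,\qquad M:=\frac{K\|J\|+1/c}{1-q}.$$
For all sufficiently small $t$, uniformly in $b\in D$, the iterates and their limit lie in $U$. By differentiability we also have $\|y_0\|=\|f(x_0)-Ax_0\|\le\rho$ for such $t$.

Each $\tilde y_k$ depends continuously on $b$. By uniform convergence, $b\mapsto-\sum_{k\ge0}Q(\tilde y_k)$ is a continuous mapping of $D$ into itself. Let $b$ be a fixed point, which exists by Brouwer's theorem. For this $b$,
$$b_k=-\sum_{j\ge k}Q(\tilde y_j),\qquad\text{so}\qquad\|b_k\|\le\frac{K\rho q^k}{1-q}.$$

*Step 3: the truncation is inactive at the fixed point.* We show by induction that $\|y_k\|\le\rho q^k$. This holds for $k=0$. If it holds for $k$, then $\tilde y_k=y_k$ and $\|f(x_k)\|\le C\rho q^k$. Since $b_k\in R$, estimate (5.6) gives $\operatorname{dist}(y_k;R)\le\varepsilon C\rho q^k$. Now
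$$y_{k+1}=\big[f(x_{k+1})-f(x_k)+AS(y_k)\big]+\big[y_k-AS(y_k)-Q(y_k)\big].$$
By (5.4) and (5.5),
$$\|y_{k+1}\|\le(q_0+2\varepsilon C+\varepsilon)\rho q^k\le\rho q^{k+1},$$
which completes the induction.

It follows that $f(x_k)\to0$. Hence $\operatorname{dist}(tv;f^{-1}(0))\le M\sigma t$ for all small $t$. Since $M$ does not depend on $\sigma$, we conclude that $v\in T(0;f^{-1}(0))$. □

The proof combines the iteration of Graves [7] with the use of Brouwer's theorem as in Halkin [8]. For a surjective derivative between Hilbert spaces, (5.1) could also be derived from Darbo's theorem [5]. The truncation is needed here because the values of $f$ need not lie in $R$, and (5.6) controls the residuals $y_k$ only at the fixed point.

Our counterexample uses the theorem of Benyamini and Sternfeld [3] that the unit sphere of every infinite-dimensional normed space is a Lipschitz retract of the unit ball. Fixed-point-free mappings with Lipschitz constants close to one are known from [12]. We need a family of such mappings across all small scales.

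**Theorem 5.2** (failure of the inverse image rules) *Let $A\colon X\to Y$ be a bounded linear operator with $L\ne\{0\}$ and closed infinite-dimensional range $R$. There is a Lipschitz mapping $f\colon X\to Y$ such that:*

(i) *$\|f(x)-Ax\|\le2\|x\|^2$ for all $x\in X$;*

(ii) *$f(X)=R$, and $f\colon X\to f(X)$ is metrically regular at $0$;*

(iii) *$f^{-1}(0)=\{0\}$;*

(iv) *$\ell\le\|A\|$ at $\bar x=0$.*

*If $X$ and $Y$ are Hilbert spaces, then for any prescribed $c>\gamma_e$ one can achieve $\ell\le c$ in place of* (iv). *For these mappings* (5.1) *fails, and* (5.2) *and* (5.3) *fail for $\Theta=\{0\}$ and every $s\in(0,1]$.*

*Proof* Let $P$ be a bounded projection of $R$ onto an infinite-dimensional closed subspace $Z$. We construct $f$ satisfying (i)–(iii) with $\ell\le\|PA\|$. The choice $P=I$ then gives (iv).

By [3] there is a mapping $V$ of $Z$ onto its unit sphere, Lipschitz with some constant $k$, such that $V(y)=y/\|y\|$ for $\|y\|\ge1$. For $0<\lambda\le1/2$ put
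$$\chi(\lambda,\rho):=\begin{cases}0,&0\le\rho\le\lambda^3,\\ 3-\ln\rho/\ln\lambda,&\lambda^3\le\rho\le\lambda^2,\\ 1,&\rho\ge\lambda^2.\end{cases}$$
For $y\in Z$ define
$$G(\lambda,y):=\big(\chi(\lambda,\|y\|)-1\big)y+\lambda^4V(y/\lambda^3),\qquad G(0,y):=0.$$
Then $\|G(\lambda,y)\|\le2\lambda^2$, and
$$y+G(\lambda,y)\ne0\quad\text{for }\lambda>0. \tag{5.7}$$
Indeed, this vector has norm $\lambda^4$ if $\|y\|\le\lambda^3$, and it is a positive multiple of $y$ otherwise.

In the region $\lambda^3<\rho<\lambda^2$ we have
$$\rho\,|\partial_\rho\chi|=\frac1{|\ln\lambda|},\qquad\rho\,|\partial_\lambda\chi|\le\frac{3\lambda}{|\ln\lambda|}.$$
The term $\lambda^4V(y/\lambda^3)$ is $k\lambda$-Lipschitz in $y$. Its local Lipschitz constant in $\lambda$ is at most $(4+3k)\lambda^3$, because $V(y/\lambda^3)$ does not depend on $\lambda$ where $\|y\|\ge\lambda^3$. Hence there is a constant $C_0$ such that, for $0\le\lambda,\lambda'\le\delta\le1/2$,
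$$\|G(\lambda,y)-G(\lambda',y')\|\le\Big(1+\frac1{|\ln\delta|}+k\delta\Big)\|y-y'\|+C_0\delta\,|\lambda-\lambda'|. \tag{5.8}$$

Fix $M>1/\gamma$ and define
$$\lambda(x):=\min\big\{\tfrac12,\ \max\{0,\|x\|-M\|Ax\|\}\big\},\qquad f(x):=Ax+G\big(\lambda(x),PAx\big).$$
The function $\lambda(\cdot)$ is Lipschitz and $\lambda(x)\le\|x\|$. This gives (i). Together with (5.8), it also shows that $f$ is Lipschitz and that $\ell\le\|PA\|$.

The values of $f$ lie in $R$. Every $y\in R$ equals $Ax$ for some $x$ with $\|x\|\le M\|y\|$. For this $x$ we have $\lambda(x)=0$ and so $f(x)=y$, which proves (ii).

Let $x\ne0$. If $\lambda(x)=0$, then $f(x)=Ax\ne0$. If $\lambda(x)>0$, then $Pf(x)\ne0$ by (5.7). This proves (iii).

Now let $X$ and $Y$ be Hilbert spaces and let $c>\gamma_e$. Take for $P$ the spectral projection of $AA^*|_R$ corresponding to $[0,c^2]$, so that $\|PA\|\le c$. Every $y\in\ker P$ has the preimage $A^*(AA^*|_R)^{-1}y$, of norm at most $\|y\|/c$. Hence $c\,\mathbb B_R\subset A\mathbb B_X+PR$. Since $c>\gamma_e$, the space $Z=PR$ must be infinite-dimensional, and the construction applies.

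Finally, by (i) the mapping $f$ is Hölder $s$-differentiable at the origin for every $s\in(0,1]$. By (iii), $T(0;f^{-1}(0))=\{0\}\ne L$. For $\Theta=\{0\}$, the left-hand sides of (5.2) and (5.3) equal $X^*$, while the right-hand sides equal $A^*Y^*\subset L^\perp\ne X^*$. □

**Corollary 5.3** (derivatives for which regularity at a point suffices) *Let $A$ be a bounded linear operator with closed range. Consider all continuous mappings $f$ with Fréchet derivative $A$ at $\bar x$ for which $f\colon X\to f(X)$ is metrically regular at $\bar x$. Formula* (5.1) *holds for all these mappings if and only if $A$ is injective or has finite rank. The same is true of* (5.2), *required for all $\Theta\ni\bar y$, and of* (5.3) *within the class of Hölder $s$-differentiable mappings.*

*Proof* If $A$ is injective, then (5.1) follows from differentiability, and Theorem 2.1(i) gives the other two formulas. The remaining cases are covered by Theorems 5.1 and 5.2. □

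**Remark 5.4** (exactness of the threshold) Let $A$ be noninjective with closed infinite-dimensional range. In Hilbert spaces, Theorem 5.2 shows that $\gamma_e$ in Theorem 5.1 cannot be replaced by any larger number. In arbitrary Banach spaces the same is true when $\gamma_e=\|A\|$, in particular for quotient maps, and then the rules can fail already at $\ell=\gamma_e$. For a general operator between Banach spaces, our results only locate the threshold in $[\gamma_e,\|A\|]$.

Continuity cannot be omitted in the finite rank case. On $\mathbb R^2$ put $f(t,z):=t$ for $t\ne0$ and $f(0,z):=z^2$. This function is Fréchet differentiable and metrically regular at the origin, which is its only zero.
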